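\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\large\bf Sharp Smoothness Thresholds for Inference on Asymmetry\\ Under Generative Exposure Mappings}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:} In a generative exposure mapping (GEM) $Y=g(X)$, direction is assessed through the asymmetry coefficient $H(X)-H(Y)$. Existing large-sample theory treats the two entropies one at a time, and efficient estimation of a single entropy requires H\"older smoothness $s>1/4$. We show that the difference is easier to estimate than either term. For an unknown monotone $g$ and $s$-H\"older marginal densities bounded away from zero, the minimax rate is $n^{-1/2}+n^{-4s(1+s)/(4s+1)}$. A cross-fitted estimator matches an oracle that knows $g$ when $s>(\sqrt3-1)/4\approx0.183$, and no estimator does so otherwise. We also determine the minimax rate at every level of outcome contamination, up to arbitrary joint distributions. A version without tuning parameters gives asymptotically normal inference when supports are unbounded and when densities vanish or diverge at their endpoints.
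\end{quotation}

\section{Introduction}

When the ordering of two associated variables is unknown, one may look for its trace in their distributions. Information Geometric Causal Inference (Daniu\v{s}is et al., 2010; Janzing et al., 2012) does so for an invertible relation $Y=g(X)$ by comparing the entropies of $X$ and $Y$. Purkayastha and Song (2023) call such a relation a \emph{generative exposure mapping} (GEM), allow a noise-perturbed version (NPGEM), and develop inference for $C_{X\to Y}=H(X)-H(Y)$. Their Theorem~4 states that cross-fitted entropy estimates differ by $o_P(n^{-1/2})$ from oracle estimates built on the true densities. Their Corollary~1 deduces asymptotic normality of the estimated coefficient. This paper asks how little regularity that conclusion requires.

For a single entropy the answer is known. If the density is bounded away from zero on a compact support and has smoothness $s>1/4$, efficient estimators exist (Laurent, 1996). Below $1/4$ the optimal rate for smooth integral functionals is $n^{-4s/(4s+1)}$ (Bickel and Ritov, 1988; Birg\'e and Massart, 1995; Kerkyacharian and Picard, 1996). Results that drop the lower bound on the density require more smoothness. In one dimension, Berrett, Samworth and Yuan (2019) obtain efficiency on unbounded supports for $s>1/2$, and Han et al.\ (2020) show that the root-$n$ rate over Lipschitz balls requires $s\ge1$. Berrett and Samworth (2023) treat functionals of two densities from independent samples. None of these analyses uses the pairing of exposure and outcome.

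We show that the pairing changes the answer. Suppose that both marginal densities are $s$-H\"older and bounded away from zero, and that $Y$ is within root mean square distance $\sigma$ of an unknown monotone function of $X$. We prove that the minimax rate for $C_{X\to Y}$ is
\begin{equation}\label{eq:intro}
n^{-1/2}+\min\Big\{\,n^{-\frac{4s(1+s)}{4s+1}}+\Big(\frac{\sigma}{n}\Big)^{\frac{4s}{4s+3}},\ \ n^{-\frac{4s}{4s+1}}\Big\}.
\end{equation}
In a GEM, where $\sigma=0$, this is polynomially faster than the classical rate for every $s<1/4$. The threshold for oracle equivalence falls from $1/4$ to
\[
s^*=(\sqrt3-1)/4,
\]
the positive root of $8s^2+4s=1$, and cannot be lowered further. For $s^*<s<1/4$, efficient root-$n$ inference on $H(X)-H(Y)$ is therefore possible although neither entropy can be estimated at that rate. We then remove the need for bounded densities, compact supports and known smoothness.

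Several of our tools are established. Correcting a plug-in estimator by quadratic and cubic terms is the method of the papers of 1988--1996 cited above; see also Robins et al.\ (2008). Our quadratic statistic is that of Hall and Marron (1987), with its bias handled as in Gin\'e and Nickl (2008). Cross-fitting follows Chernozhukov et al.\ (2018) and Purkayastha and Song (2023). Close pairs of design points also drive variance estimation under random design (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026). The new ingredients are a joint fit of the two densities, which makes the errors of the two quadratic corrections cancel, and a matching lower bound for exactly observed outcomes.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:gem} and~\ref{sec:npgem} give lower bounds without and with noise. Section~\ref{sec:est} constructs the estimators and states the main results, and Section~\ref{sec:conc} concludes. All proofs are in the Supplementary Materials below.

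\section{Preliminaries}\label{sec:prelim}

\subsection{Generative exposure mappings with rough marginals}

We observe $N=2n$ independent copies of a real pair $(X,Y)$ with marginal densities $f_X,f_Y$ and distribution functions $F_X,F_Y$. Let $0<s\le1$, $L\ge2$ and $0\le\sigma\le\infty$.

\begin{assumption}\label{a:holder}
Each $f\in\{f_X,f_Y\}$ is supported on an unknown compact interval, on which $1/L\le f\le L$ and $|f(x)-f(x')|\le L|x-x'|^s$.
\end{assumption}

\begin{assumption}\label{a:gem}
There is a monotone function $g$ with $\E\{Y-g(X)\}^2\le\sigma^2$.
\end{assumption}

We write $\cP(s,L,\sigma)$ for the laws satisfying both assumptions. These classes grow as $s$ decreases. Neither $g$ nor its direction is known, and the contaminant $Y-g(X)$ may depend on $X$ in any way. The case $\sigma=0$ is a GEM, while $\sigma=\infty$ leaves the dependence between $X$ and $Y$ unrestricted.

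\begin{remark}
Assumption~\ref{a:holder} replaces the density conditions of Purkayastha and Song (2023), which need repair. An integrable characteristic function (their Assumption~2) makes a density continuous on $\mathbb R$ and vanishing at infinity. It then cannot be bounded away from zero on its support (their Assumption~5). Imposing the conditions on a circle removes this conflict but does not permit uniformly valid inference. Indeed, the densities $1+\frac12\cos(2\pi kx)$ on $[0,1]$ share one negative entropy. Yet mixing the law of the sample over $k\le m$ gives $\chi^2$-divergence $\{(9/8)^N-1\}/m$ from a uniform sample, and $m$ is arbitrary.
\end{remark}

\subsection{The asymmetry coefficient and its oracle}

With $H(X)=-\E\log f_X(X)$, we abbreviate $C=C_{X\to Y}=H(X)-H(Y)$ and put
\[
C_0=\frac1N\sum_{i=1}^N\log\frac{f_Y(Y_i)}{f_X(X_i)},\qquad
\sigma_C^2=\V\Big\{\log\frac{f_Y(Y)}{f_X(X)}\Big\}.
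\]
Thus $C_0=H_0(X)-H_0(Y)$, where $H_0(X)=-N^{-1}\sum_i\log f_X(X_i)$ is the oracle entropy estimate of Purkayastha and Song (2023). In a monotone GEM, $C_0=-N^{-1}\sum_i\log|g'(X_i)|$. This sample mean is the efficient estimator when $g$ is known and $f_X$ is not.

\begin{definition}
An estimator $\tilde C$ is \emph{oracle equivalent} over classes $\cP_n$ if, for every $\epsilon>0$, $\sup_{P\in\cP_n}P(\sqrt n\,|\tilde C-C_0|>\epsilon)\to0$.
\end{definition}

Our rates are expressed through
\begin{equation}\label{eq:h}
\begin{gathered}
h_0=n^{-\frac{2(1+s)}{4s+1}},\qquad h_1=n^{-\frac2{4s+1}},\\
h=\min\big[h_1,\max\{h_0,(\sigma/n)^{\frac2{4s+3}}\}\big],\qquad r_n=h^{2s}.
\end{gathered}
\end{equation}
The expression \eqref{eq:intro} has the order of $n^{-1/2}+r_n$. Throughout, $K(x)=(1-|x|)_+$ and $K_h(x)=K(x/h)/h$.

\section{Limits of inference in GEMs}\label{sec:gem}

A noise-free sample reveals the integral of $g'$ between successive exposures. It does not reveal whether finer oscillations of $g'$ are aligned with those of $f_X$, and this alignment affects $C$.

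\begin{theorem}\label{t:low0}
Let $0<s\le1/4$ and $L\ge2$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde C$,
\[
\sup_{P\in\cP(s,L,0)}P\Big(|\tilde C-C|\ge c\,n^{-\frac{4s(1+s)}{4s+1}}\Big)\ge\frac14 .
\]
This remains true if both supports are revealed to the estimator.
\end{theorem}

\begin{remark}
The exponent has a simple interpretation. Alignment at scale $h\ll1/n$ changes $C$ by about $h^{2s}$. It is seen mainly through the roughly $n^2h$ pairs of exposures at distance of order $h$. The slope across such a pair can be predicted from its neighbours up to an error $n^{-s}$. Solving $h^{2s}=n^{-s}/\sqrt{n^2h}$ gives $h_0$. Without the factor $n^{-s}$ one gets the classical bandwidth $h_1$.
\end{remark}

\begin{remark}\label{r:mono}
For $s\le1/4$, the slower lower bound $n^{-4s/(4s+1)}$ applies to each of $H(X)$ and $H(Y)$ over $\cP(s,L,0)$. It also applies to $C$ if monotonicity is dropped, even for the known map $g(x)=2|x|$. Both facts are verified in Section~S2.
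\end{remark}

\section{Limits of inference under noise perturbation}\label{sec:npgem}

Contamination adds an error of order $\sigma/h$ to the slope across a close pair. This accounts for the intermediate regime in \eqref{eq:h}.

\begin{theorem}\label{t:low}
Let $0<s\le1$ and $L\ge2$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $\sigma\in[0,\infty]$ and every estimator $\tilde C$,
\[
\sup_{P\in\cP(s,L,\sigma)}P\big\{|\tilde C-C|\ge c(n^{-1/2}+r_n)\big\}\ge\frac14 .
\]
If $s\le1/4$, then also $\sup_{P\in\cP(s,L,\sigma)}P(|\tilde C-C_0|\ge c\,r_n)\ge1/5$.
\end{theorem}

\section{Estimation and inference}\label{sec:est}

In the first two subsections $(s,L,\sigma)$ is given. We take $s\le1/3$, and use the procedure with $s=1/3$ for smoother densities. Let $\cD_1$ and $\cD_2$ be the first and last $n$ pairs, and set
\[
b=n^{-1/(2s+1)},\qquad a=\max\{n^{-1},\sigma^{1/(1+s)}\},\qquad t=h/\sqrt b .
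\]

\subsection{Coupled density estimation}

In an increasing GEM, $F_X(X)=F_Y(Y)$. We fit the two densities jointly so that their primitives nearly satisfy this identity.

Let $\mathcal H$ consist of the functions $f:\mathbb R\to[1/L,L]$ with $|f(x)-f(x')|\le L|x-x'|^s$; no normalization is imposed. Let $\hat I_X=[\min_{i\le n}X_i,\max_{i\le n}X_i]$, and let $\hat I_X^-$ be the set of $x$ with $[x-b/2,x+b/2]\subset\hat I_X$. Put
\[
R_X(f)=\bigg\{\int_{\hat I_X^-}\Big|f(x)-\frac{\#\{i\le n:|X_i-x|\le b/2\}}{nb}\Big|^4dx\bigg\}^{1/4},
\]
and define $\hat I_Y$ and $R_Y$ likewise. For $f_1,f_2\in\mathcal H$ with primitives $F_1,F_2$, put
\[
S(f_1,f_2)=\min_{e=\pm1,\ c\in\mathbb R}\ \frac1n\sum_{i\le n}\{F_1(X_i)-eF_2(Y_i)-c\}^2 .
\]

\begin{definition}
The \emph{coupled estimate} $(\hat f_X,\hat f_Y)$ is a minimizer over $\mathcal H^2$ of
\begin{equation}\label{eq:crit}
b^{-8s}\{R_X(f_1)^8+R_Y(f_2)^8\}+a^{-2-2s}S(f_1,f_2).
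\end{equation}
When $\sigma=\infty$, the last term is zero and the two functions are fitted separately.
\end{definition}

The set $\mathcal H$ is compact under locally uniform convergence and the criterion is continuous, so a measurable minimizer exists. Any such minimizer may be used. For each sign $e$ the problem is convex.

\subsection{Data-splitting and cross-fitting with bias correction}

Let $\hat F_X$ be a primitive of $\hat f_X$. Put $\hat J_X=\hat F_X(\hat I_X)$ and $V_i=\hat F_X(X_i)$, and let $\kappa(x,v)=K_t(x-v)-(K_t*\one_{\hat J_X})(x)$. With all indices running over $\cD_2$, define
\begin{align*}
Q_X&=\binom n2^{-1}\sum_{i<j}K_h(V_i-V_j),\\
T_X&=\binom n3^{-1}\sum_{i<j<k}\int\kappa(x,V_i)\kappa(x,V_j)\kappa(x,V_k)\,dx,\\
\hat H_2(X)&=-\frac1n\sum_i\log\hat f_X(X_i)-\frac12\big(Q_X-|\hat J_X|\big)+\frac16T_X .
\end{align*}
Define $\hat H_2(Y)$ in the same way. Exchanging $\cD_1$ and $\cD_2$ gives $\hat H_1(X)$ and $\hat H_1(Y)$. We set $\hat H=(\hat H_1+\hat H_2)/2$ and $\hat C=\hat H(X)-\hat H(Y)$. Finally, $\hat\sigma_C^2$ is the sample variance of the $N$ values $\log\{\hat f_Y(Y_i)/\hat f_X(X_i)\}$, each computed with the fit from the opposite half.

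\begin{theorem}\label{t:up}
There is an absolute constant $M$ such that, for all $n\ge3$, $0<s\le1/3$, $L\ge2$ and $0\le\sigma\le\infty$,
\[
\sup_{P\in\cP(s,L,\sigma)}\E(\hat C-C_0)^2\le L^M\big(r_n^2+n^{-1/2}r_n\big).
\]
When $\sigma=\infty$, the same bound holds for each of $\hat H(X)-H_0(X)$ and $\hat H(Y)-H_0(Y)$.
\end{theorem}

Together, Theorems~\ref{t:low} and~\ref{t:up} determine the minimax rate and the exact range of oracle equivalence.

\begin{corollary}\label{c:main}
Fix $0<s\le1$ and $L\ge2$.
\begin{enumerate}
\item[(a)] Uniformly in $\sigma\in[0,\infty]$, as $n\to\infty$,
\[
\inf_{\tilde C}\sup_{P\in\cP(s,L,\sigma)}\{\E(\tilde C-C)^2\}^{1/2}\asymp n^{-1/2}+r_n ,
\]
and $\hat C$ attains this rate.
\item[(b)] An oracle equivalent estimator over $\cP(s,L,\sigma_n)$ exists if and only if either $s>1/4$, or
\[
s^*<s\le1/4\quad\text{and}\quad\sigma_n=o\big(n^{-(3-4s)/(8s)}\big).
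\]
\item[(c)] Under the condition in (b), $\hat C$ is oracle equivalent. Moreover, $\sqrt N(\hat C-C)/\hat\sigma_C$ converges in distribution to $\mathcal N(0,1)$, uniformly over the laws in the class whose $\sigma_C$ exceeds a fixed positive number.
\end{enumerate}
\end{corollary}

\subsection{Unbounded supports and unknown smoothness}

Assumption~\ref{a:holder} excludes normal exposures, and also $g(x)=x^2$ with a uniform exposure. The following weaker condition admits both.

\begin{assumption}\label{a:logit}
Each marginal density $f$, with distribution function $F$, is continuous and positive on an open interval, possibly unbounded, and is zero elsewhere. For some finite $L$, the function $\lambda(z)=\log f[F^{-1}\{1/(1+e^{-z})\}]$ satisfies $|\lambda(z)-\lambda(z')|\le L|z-z'|^s$ whenever $|z-z'|\le1$.
\end{assumption}

\begin{remark}
For differentiable $f$ and $s=1$, this is the condition $\sup F(1-F)|f'|/f^2<\infty$ of Cs\"org\H{o} and R\'ev\'esz (1978). It holds for the normal, lognormal, gamma, beta, Weibull and Student families, and in all noise-free simulation designs of Purkayastha and Song (2023).
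\end{remark}

We apply $\hat C$ within blocks. Cut the ordered sample at the ranks $\lfloor N2^{-k}\rfloor$ and $N-\lfloor N2^{-k}\rfloor$, for $1\le k\le\frac34\log_2N$. Block $j$ consists of the observations strictly between two successive cuts, kept in their original order. If their number is odd, discard the last one; let $N_j$ be the number retained. Let $\ell_j^X$ and $\ell_j^Y$ be the distances between the two cut values in each coordinate, and rescale each coordinate affinely to $[0,1]$. Put $\delta=\min\{1/12,(\log N)^{-1/2}\}$. There are two versions.
\begin{enumerate}
\item[(I)] If the observed pairs lie on a monotone curve, form blocks of pairs from the ranks of $X$, and use $(s,L,\sigma)=(s^*+\delta,\log N,0)$.
\item[(II)] Otherwise, form the blocks of each coordinate from its own ranks, and use $(s,L,\sigma)=(1/4+\delta,\log N,\infty)$.
\end{enumerate}
With $\hat C_j$ the estimate from block $j$, define, for $N$ so large that every $N_j\ge6$,
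\[
\hat C^\star=\frac1N\sum_jN_j\{\hat C_j+\log(\ell_j^X/\ell_j^Y)\}.
\]
For the variance, estimate $f_X(X_i)$ by $N_j/(N\ell_j^X)$ times the cross-fitted density at the rescaled observation, or by $1$ if the observation was not used. Do the same for $f_Y(Y_i)$, and let $(\hat\sigma_C^\star)^2$ be the sample variance of the log ratios.

\begin{theorem}\label{t:free}
Let a fixed law satisfy Assumption~\ref{a:logit}. Suppose that either $Y=g(X)$ for a monotone $g$ and $s>s^*$, or the joint law is arbitrary and $s>1/4$. Then
\[
\sqrt N(\hat C^\star-C_0)\overset{P}{\to}0,\qquad
\sqrt N(\hat C^\star-C)\overset{D}{\to}\mathcal N(0,\sigma_C^2),\qquad
\hat\sigma_C^\star\overset{P}{\to}\sigma_C .
\]
\end{theorem}

\subsection{Testing for asymmetry}

For contracting dynamics, reject $H_0:C\le0$ when $\hat C^\star>z_{1-\alpha}\hat\sigma_C^\star/\sqrt N$, where $z_{1-\alpha}$ is the standard normal quantile. For expanding dynamics, reverse the signs. By Theorem~\ref{t:free}, the test has asymptotic level $\alpha$ whenever $\sigma_C>0$. With $(\hat C,\hat\sigma_C)$ instead, the level holds uniformly over the classes in Corollary~\ref{c:main}(c).

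\section{Concluding remarks}\label{sec:conc}

A monotone generative mechanism makes the asymmetry coefficient easier to estimate than the entropies that define it, and Corollary~\ref{c:main} measures the gain exactly. The gain requires a nearly deterministic relation: at any fixed positive noise level, the threshold for uniform oracle equivalence returns to $1/4$.

Our results concern the bias-corrected estimators above, and we make no claim about the uncorrected self-consistent plug-in estimator. The uniform guarantees use known $(s,L,\sigma)$, whereas Theorem~\ref{t:free} holds at each fixed law. We have not studied numerical performance. Uniform adaptation, unequal marginal smoothness and vector-valued exposures are natural next questions.

\section*{Supplementary Materials}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

The lower bounds use the method of two priors (Tsybakov, 2009, Chapter~2). Suppose two priors give mixture laws of the data at total variation distance at most $1/4$. Suppose also that $C\le c_0-\Delta$ under one and $C\ge c_0+\Delta$ under the other, each with prior probability at least $15/16$. The test $\one(\tilde C>c_0)$ has error probabilities summing to at least $3/4$. Hence $\sup_PP(|\tilde C-C|\ge\Delta)\ge1/4$.

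The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ bounds the squared total variation distance and is subadditive over products. In Sections~S1 and~S2, $\eta>0$ is a small constant, $n$ is large, and the constants in $\lesssim$ depend only on $s$.

\subsection*{S1. Proof of Theorem~\ref{t:low0}}

\emph{Step 1: the priors.} In this proof let $h=1/\lceil1/h_0\rceil$, so that $h\asymp h_0$ and $h\le n^{-5/4}$. Divide $[0,1]$ into cells of length $h$. Put $v_\xi(x)=\eta h^s\xi_j\sin(2\pi x/h)$ on cell $j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. For levels $\ell\in\{2^{-m}/N:m\ge0\}$ and $k\in\mathbb Z$, call $K(x/\ell-k)$ a \emph{tent} of level $\ell$, and put
\[
w_\zeta(x)=\eta\sum_\ell\ell^s\sum_k\zeta_{\ell k}K(x/\ell-k).
\]
The $\zeta_{\ell k}$ are independent of each other and of $\xi$, with density $\cos^2(\pi z/2)$ on $[-1,1]$. The two priors are
\[
f_X=1+v_\xi,\qquad Y=g_\pm(X),\qquad g_\pm(x)=\int_0^x(1+w_\zeta\pm v_\xi).
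\]
Each inner sum in $w_\zeta$ is bounded by $1$ and is $2/\ell$-Lipschitz. Thus $|w_\zeta|\lesssim\eta N^{-s}$ and
\[
|w_\zeta(x)-w_\zeta(x')|\le2\eta\sum_\ell\ell^s\min(1,|x-x'|/\ell)\lesssim\eta|x-x'|^s .
\]
The function $v_\xi$ satisfies bounds of the same orders. Since $f_Y=(f_X/g_\pm')\circ g_\pm^{-1}$, both priors are supported on $\cP(s,L,0)$ for small $\eta$.

\emph{Step 2: separation.} Dropping subscripts, $C_\pm=-\int_0^1(1+v)\log(1+w\pm v)$. Since $v$ and $-v$ have the same law and are independent of $w$,
\[
\E C_--\E C_+=\E\int v\log\frac{1+w+v}{1+w-v}\ge\E\int v^2=\eta^2h^{2s}/6 .
\]
Changing one $\xi_j$ changes $C_\pm$ by $O(h^{1+s})$. Changing one $\zeta_{\ell k}$ changes it by $O(\ell^{1+s})$, and only $O(1/\ell)$ indices $k$ matter. The Efron--Stein inequality gives $\V(C_\pm)\lesssim N^{-1-2s}=o(h^{4s})$. So the priors are separated with $\Delta=\eta^2h^{2s}/24$.

\emph{Step 3: coupling the fine oscillations.} The exposures have the same law under both priors, and we condition on them. Let $\mathcal E$ be the event that no cell contains more than five exposures. Then $P(\mathcal E^c)\lesssim N^6h^5\to0$.

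Given the exposures, $\zeta$ keeps its prior and is independent of $\xi$. The $\xi_j$ are independent, with densities on $[-1,1]$ proportional to
\[
\prod_{i:\,X_i\in\text{cell }j}\{1+\eta h^sz\sin(2\pi X_i/h)\}.
\]
On $\mathcal E$ these densities equal $1/2+O(\eta h^s)$. Their quantile functions therefore satisfy $q_j(\omega)=2\omega-1+O(\eta h^s)$. With independent uniform $\omega_j$, set $\xi_j=q_j(\omega_j)$ and $\xi_j'=q_j(1-\omega_j)$. Both vectors have the required conditional law, and $|\xi_j+\xi_j'|\lesssim\eta h^s$.

The exposures divide $[0,1]$ into gaps $G_1,\dots,G_{N+1}$. Add $G_0=[-1,0]$ and $G_{N+2}=[1,2]$, and write $D_i=|G_i|$. For $1\le i\le N+1$, put $\delta_i=\int_{G_i}v_{\xi+\xi'}$. Whole cells contribute zero to this integral, so on $\mathcal E$
\begin{equation}\label{eq:delta}
|\delta_i|\lesssim\eta^2h^{2s}\min(D_i,h).
\end{equation}

\emph{Step 4: absorbing the discrepancy.} We construct a finitely supported array $\alpha$, not depending on $\zeta$, with $\int_{G_i}w_\alpha=\delta_i$ for $1\le i\le N+1$. Put
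\[
d_i=\min(D_i,1/N),\qquad\rho_i=\min(D_{i-1},D_{i+1},1/N).
\]
A tent of level $\ell$ has integral $\ell$, and every interval of length $3\ell$ contains the support of one. We treat each $i$ separately.

If $D_i\ge\rho_i/24$, take a level $\ell\in(d_i/6,d_i/3]$ and a tent supported in $G_i$. Give it the coefficient $\delta_i/(\eta\ell^{1+s})$.

If $D_i<\rho_i/24$, take a level $\ell\in(\rho_i/6,\rho_i/3]$ and a tent $\theta$ whose peak is within $\ell/2$ of the left end of $G_i$. Since $D_i<\ell/4$, we have $\theta\ge1/4$ on $G_i$. The support of $\theta$ lies in $G_{i-1}\cup G_i\cup G_{i+1}$. Give $\theta$ the coefficient $c_i=\delta_i/(\eta\ell^s\int_{G_i}\theta)$. In each of $G_{i\pm1}$, cancel its contribution by a tent of level $\ell$ supported in that gap, with coefficient $-c_i\ell^{-1}\int_{G_{i\pm1}}\theta$.

In both cases the resulting function has integral $\delta_i$ over $G_i$ and zero over every other gap. It uses at most three tents, with coefficients $O\{|\delta_i|/(\eta d_i\rho_i^s)\}$. Let $\alpha$ be the sum of these arrays. A tent used for $i$ is supported in $G_{i-1}\cup G_i\cup G_{i+1}$, so each tent is used for at most three indices. By \eqref{eq:delta}, on $\mathcal E$,
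\[
\|\alpha\|_2^2\lesssim\eta^2h^{4s}\sum_{i=1}^{N+1}\frac{\min(D_i,h)^2}{d_i^2}\big(D_{i-1}^{-2s}+D_{i+1}^{-2s}+N^{2s}\big).
\]
Since $1/2\le f_X\le2$, the lengths $D_1,\dots,D_{N+1}$ are within a factor two of uniform spacings. Two distinct uniform spacings have joint density $N(N-1)(1-x-y)_+^{N-2}\le N^2e^{-N(x+y)/2}$. Moreover,
\[
\int_0^\infty\frac{\min(x,h)^2}{\min(x,1/N)^2}Ne^{-Nx/2}dx\lesssim Nh,\qquad
\int_0^\infty y^{-2s}Ne^{-Ny/2}dy\lesssim N^{2s}.
\]
Consequently $\E(\|\alpha\|_2^2\one_{\mathcal E})\lesssim\eta^2N^{2+2s}h^{1+4s}\lesssim\eta^2$.

\emph{Step 5: total variation.} By construction, $g_+$ with parameters $(\xi,\zeta)$ and $g_-$ with parameters $(\xi',\zeta+\alpha)$ agree at every $X_i$ and at $1$. They thus give the same outcomes and the same support for $Y$.

The square root of the density of $\zeta_{\ell k}$ has a derivative of $L^2$ norm $\pi/2$. Hence the Hellinger distance between the laws of $\zeta$ and $\zeta+\alpha$ is at most $\pi\|\alpha\|_2/2$. Averaging over the exposures and $\omega$, the two mixtures are at total variation distance at most $P(\mathcal E^c)+O(\eta)$. This is below $1/4$ for small $\eta$. \qed

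\subsection*{S2. Proof of Theorem~\ref{t:low} and Remark~\ref{r:mono}}

\emph{The term $n^{-1/2}$.} Take $g(x)=x+\eta x^2$ and $f_X(x)=1+\vartheta(2x-1)$ on $[0,1]$, with $\vartheta\in\{0,\eta N^{-1/2}\}$. The two samples are at Hellinger distance at most $\eta$. The two values of $C$ differ by $\eta N^{-1/2}\int_0^1(2x-1)\log(1+2\eta x)\,dx$, a positive multiple of $N^{-1/2}$. This settles $s>1/4$, where $r_n\le n^{-1/2}$.

\emph{The term $r_n$.} Let $s\le1/4$ and let $h$ be as in \eqref{eq:h}. By Theorem~\ref{t:low0} we may assume $h>h_0$. Then $n^{-2/(2s+1)}\le h\le h_1\le1/n$ and $h\le(\sigma/n)^{2/(4s+3)}$. So $\tau=nh^{2s+3/2}/4$ satisfies
\[
h^{1+s}/4\le\tau\le\min(\sigma,h/4).
\]
Fix a smooth nonzero function $\chi$ supported in $[0,1/2]$, and put
\[
A(x)=\eta h^{1+s}\tau^{-1}\chi(x/h),\qquad B(x)=A(x-\tau)-A(x).
\]
Then $B$ is supported in $[0,3h/4]$ and has integral zero. Also $|A|\lesssim\eta$, $|B|\lesssim\eta h^s$ and $|B'|\lesssim\eta h^{s-1}$. The ratio $\|\chi(\cdot-y)-\chi\|_2/y$ is bounded below on $(0,1/4]$, so $\int B^2\gtrsim\eta^2h^{1+2s}$.

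Place $\lfloor1/h\rfloor$ cells of length $h$ in $[0,1]$. On the remainder, let $f_X=1$ and $Y=X$. Give each cell an independent random sign $\xi$, and let $x\in[0,h)$ be the position within it. The sub-densities of $X$ on the events $Y=X+\tau$ and $Y=X-\tau$ are, respectively,
\[
\tfrac14\one_{[0,h/2]}(x)\pm\xi A(x)\qquad\text{and}\qquad\tfrac14\one_{[\tau,\tau+h/2]}(x),
\]
where $\pm$ labels the prior. The sub-density on $Y=X$ is $1+\xi B(x)$ minus these two. All three are nonnegative for small $\eta$, and on the cell
\[
f_X=1+\xi B,\qquad f_Y=1+\xi B\pm\xi B .
\]
As $|Y-X|\le\sigma$, these laws belong to $\cP(s,L,\sigma)$. A density $1+z$ on $[0,1]$ with $|z|\le1/2$ has entropy $-\frac12\{1+O(\|z\|_\infty)\}\int z^2$. Hence $C_+\gtrsim\eta^2h^{2s}$ and $-C_-\gtrsim\eta^2h^{2s}$.

Relative to the law with $\xi=0$, one observation in a cell has likelihood ratio $1+\xi(\beta\pm\alpha)$. Here $\alpha$ and $\beta$ are functions of the observation with $\|\alpha\|_\infty\le4\|A\|_\infty\le1/4$ and $\|\beta\|_\infty\le2\|B\|_\infty\le1/4$. The cell labels have the same law under both priors, and given these labels both mixtures factor over cells. A cell with $k$ observations has likelihood ratio
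\[
\Lambda_\pm=\sum_{\mathcal S\subset\{1,\dots,k\},\ |\mathcal S|\text{ even}}\ \prod_{i\in\mathcal S}(\beta_i\pm\alpha_i)\ \ge\ 2^{-k}.
\]
Each monomial that survives in $\Lambda_+-\Lambda_-$ has an odd number of factors $\alpha_i$, and hence an odd number of factors $\beta_i$. Therefore $|\Lambda_+-\Lambda_-|\le2\cdot3^k\|\alpha\|_\infty\|\beta\|_\infty\one(k\ge2)$. The cell contributes at most $18^k\|\alpha\|_\infty^2\|\beta\|_\infty^2\one(k\ge2)$ to the squared Hellinger distance. It contains $k$ observations with probability at most $(Nh)^k/k!$, and $Nh\le2$. The total is thus
\[
\lesssim h^{-1}(Nh)^2\,\eta^4h^{2+4s}/\tau^2\lesssim\eta^4 .
\]
This proves the first assertion.

\emph{The oracle.} For $s\le1/4$, the laws used for the term $r_n$, here and in Section~S1, satisfy $|\log\{f_Y(Y)/f_X(X)\}|\lesssim n^{-s}$. So $\E(C_0-C)^2\lesssim n^{-1-2s}=o(h_0^{4s})$. The second assertion follows from Chebyshev's inequality after decreasing $c$.

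\emph{Remark~\ref{r:mono}.} We use the classical construction. Place $\lfloor1/(2h_1)\rfloor$ consecutive cells of length $h_1$ in $[0,1/2]$, starting at $0$. On $[-1/2,1/2]$, let $f_X(x)=1+\eta h_1^s\xi_j\sin(2\pi x/h_1)$ when $|x|$ is in cell $j$, and $f_X=1$ elsewhere, with independent random signs $\xi_j$. Then $-H(X)\gtrsim\eta^2h_1^{2s}$.

Against the uniform density, the likelihood ratio of a cell and its mirror image obeys $|\Lambda-1|\le2^k\eta^2h_1^{2s}\one(k\ge2)$. As above, the squared Hellinger distance is $O(\eta^4n^2h_1^{1+4s})=O(\eta^4)$. Taking $Y=X$ gives the claim about the two entropies. Taking $Y=2|X|$, which is uniform under all these laws, gives the claim about $C$. \qed

\subsection*{S3. Proof of Theorem~\ref{t:up}}

In this section, constants in $\lesssim$ and $O(\cdot)$ are at most an absolute power of $L$, uniformly in $s\le1/3$. Comparing exponents gives
\begin{equation}\label{eq:order}
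b^2\le h_0\le h\le h_1\le b,\qquad t\le1,\qquad n^{-1}\le b^{4s},\qquad nb=b^{-2s}.
\end{equation}
The procedure is unchanged if $Y$ and $\hat f_Y$ are reflected, so we may take $g$ nondecreasing. Put $U=F_X(X)$ and $\tilde U=F_Y(Y)$. The variables $F_Y^{-1}(U)$ and $g(X)$ are nondecreasing functions of $U$, and such a coupling minimizes mean squared distance among couplings with given marginals. Hence $\E\{F_Y^{-1}(U)-g(X)\}^2\le\sigma^2$. By the triangle inequality and the Lipschitz property of $F_Y$,
\begin{equation}\label{eq:rank}
\E(U-\tilde U)^2\le4L^2\sigma^2 .
\end{equation}

The first lemma is a random-design sampling inequality, in the spirit of Narcowich, Ward and Wendland (2005) and Krieg and Sonnleitner (2024).

\begin{lemma}\label{l:samp}
Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $1/n\le a\le1$. There is a random variable $\Xi\ge0$ with $\E\Xi\lesssim a^{2s}$ such that
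\[
\int_0^1(\phi')^2\le\frac{20}{na^2}\sum_{i=1}^n\phi(U_i)^2+\Lambda^2\Xi
\]
simultaneously for all $\Lambda>0$ and all $\phi$ with $|\phi'|\le\Lambda$ and $|\phi'(u)-\phi'(v)|\le\Lambda|u-v|^s$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $\lfloor1/a\rfloor$ cells of length $\ell\in[a,2a]$. Call a cell good if it contains at least $n\ell/2$ points. By Chernoff's bound for their total count, $m$ given cells are all bad with probability at most $e^{-m/8}$. In each good cell $k$, choose a sample point $u_k$ minimizing $|\phi|$. Then $\sum_k\phi(u_k)^2\le2(n\ell)^{-1}\sum_i\phi(U_i)^2$.

Let $j^-<j<j^+$ be the nearest good cells on the two sides of cell $j$, when both exist. We have $u_{j^+}-u_{j^-}\ge\ell\max(j-j^-,j^+-j)$. By the mean value theorem, on cell $j$,
\[
|\phi'|\le\frac{|\phi(u_{j^-})|}{(j-j^-)\ell}+\frac{|\phi(u_{j^+})|}{(j^+-j)\ell}+\Lambda\{(j^+-j^-+1)\ell\}^s .
\]
Square, integrate and sum over $j$. As $\sum_mm^{-2}=\pi^2/6$, the first two terms contribute at most $\pi^2\ell^{-1}\sum_k\phi(u_k)^2$. On the $Z$ cells that lack $j^-$ or $j^+$, use $|\phi'|\le\Lambda$. This gives the inequality with
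\[
\Xi=3\ell\sum_j\{(j^+-j^-+1)\ell\}^{2s}+\ell Z ,
\]
where the sum is over the other cells. The bound $e^{-m/8}$ yields $\E\Xi\lesssim\ell^{2s}+\ell\lesssim a^{2s}$.
\end{proof}

Given $\cD_1$, the variable $V=\hat F_X(X)$ has density $p=(f_X/\hat f_X)\circ\hat F_X^{-1}$. Its support is an interval $J\supset\hat J_X$ of length at most $L^2$. On $J$, $p$ takes values in $[L^{-2},L^2]$ and is $s$-H\"older with constant $O(1)$. Put $u=u_X=p-\one_{\hat J_X}$, define $u_Y$ likewise, and let $\varepsilon=\|u_X\|_4+\|u_Y\|_4\lesssim1$. Also put
\[
A=\hat F_X\circ F_X^{-1},\qquad B=\hat F_Y\circ F_Y^{-1}\qquad\text{on }[0,1].
\]
Their derivatives take values in $[L^{-2},L^2]$ and are $s$-H\"older with constant $O(1)$.

\begin{lemma}\label{l:pilot}
We have $\E\varepsilon^8\lesssim b^{8s}$ and $\E\|A'-B'\|_2^2\lesssim a^{2s}$.
\end{lemma}

\begin{proof}
Extend the true densities by constants beyond their supports, obtaining $\bar f_X,\bar f_Y\in\mathcal H$. Let $I$ be the support of $X$. At any $x$ whose window lies in $I$, the local average in $R_X$ has bias $O(b^s)$. Its eighth central moment is $O\{(nb)^{-4}\}=O(b^{8s})$ by Rosenthal's inequality. Enlarging the domain of integration to all such $x$ and applying Cauchy--Schwarz gives $\E R_X(\bar f_X)^8\lesssim b^{8s}$. The same holds for $Y$.

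By \eqref{eq:rank}, $\E S(\bar f_X,\bar f_Y)\lesssim a^{2+2s}$. So \eqref{eq:crit} has expectation $O(1)$ at the truth, and therefore at its minimizer:
\begin{equation}\label{eq:fit}
\E R_X(\hat f_X)^8+\E R_Y(\hat f_Y)^8\lesssim b^{8s},\qquad\E S(\hat f_X,\hat f_Y)\lesssim a^{2+2s}.
\end{equation}

The norm of $\hat f_X-f_X$ in $L^4(\hat I_X^-)$ is at most $R_X(\hat f_X)+R_X(\bar f_X)$. If $|\hat I_X|\ge2b$, each of the two remaining pieces of $\hat I_X$ is a translate by $b/2$ of a subset of $\hat I_X^-$. H\"older continuity then gives
\[
\|u_X\|_4^4\lesssim R_X(\hat f_X)^4+R_X(\bar f_X)^4+b^{4s}+|I\setminus\hat I_X| .
\]
If $|\hat I_X|<2b$, then $b\ge1/(4L)$ or $|I\setminus\hat I_X|\ge1/(2L)$, because $|I|\ge1/L$. The same bound then holds trivially. Since $\E|I\setminus\hat I_X|^2\lesssim n^{-2}\le b^{8s}$, the first claim follows.

The second claim is trivial if $a>1$. Otherwise, let $(e,c)$ attain $S(\hat f_X,\hat f_Y)$ and put $\phi=A-eB-c$. Then
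\[
|\phi(U_i)|\le|\hat F_X(X_i)-e\hat F_Y(Y_i)-c|+L^2|U_i-\tilde U_i| .
\]
Lemma~\ref{l:samp}, \eqref{eq:rank} and \eqref{eq:fit} give $\E\|\phi'\|_2^2\lesssim a^{2s}$. Finally, $|A'-B'|\le|\phi'|$ for either sign $e$, because $A'$ and $B'$ are positive.
\end{proof}

By symmetry it suffices to treat the estimates evaluated on $\cD_2$. Write $\E_1$ and $\V_1$ for moments given $\cD_1$. The difference between $\hat H_2(X)$ and the oracle average over $\cD_2$ is
\[
Z_X=\frac1n\sum_{i>n}\log p(V_i)-\frac12(Q_X-|\hat J_X|)+\frac16T_X .
\]
Define $Z_Y$ likewise. We must bound $\E(Z_X-Z_Y)^2$.

\emph{Step 1: bias.} On $\hat J_X$, Taylor's formula gives $p\log p=\frac12(p^2-1)-\frac16u^3+O(u^4)$. On $J\setminus\hat J_X$ we have $u=p\ge L^{-2}$, so every bounded term is $O(u^4)$. Thus
\[
\int p\log p=\frac12\Big(\int p^2-|\hat J_X|\Big)-\frac16\int u^3+O(\varepsilon^4).
\]
The functions $p$ and $u$ are bounded and piecewise H\"older, with at most four jumps. As $s\le1/3$, for $|z|\le2$,
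\begin{equation}\label{eq:shift}
\|p(\cdot+z)-p\|_2+\|u(\cdot+z)-u\|_3\lesssim|z|^s .
\end{equation}
Hence
\[
\E_1Q_X=\int p^2-\frac12\int K_h(z)\|p(\cdot+z)-p\|_2^2\,dz=\int p^2+O(h^{2s}).
\]
Next, $\E_1T_X=\int(K_t*u)^3$ is the average of $\int u_1u_2u_3$ over independent shifts $z_i$ with density $K_t$, where $u_i=u(\cdot-z_i)$. We use the identity
\[
u_1u_2u_3-\frac13\sum_iu_i^3=-\frac16\Big(\sum_iu_i\Big)\sum_{i<j}(u_i-u_j)^2 .
\]
With H\"older's inequality and \eqref{eq:shift}, it gives $\E_1T_X=\int u^3+O(\varepsilon t^{2s})$. By Lemma~\ref{l:pilot}, \eqref{eq:order} and $b^st^{2s}=h^{2s}$,
\begin{equation}\label{eq:bias}
\E(\E_1Z_X)^2+\E(\E_1Z_Y)^2\lesssim b^{8s}+h^{4s}+b^{2s}t^{4s}\lesssim h^{4s}.
\end{equation}

\emph{Step 2: the linear and cubic terms.} Since $\int_J(p-1)^2\lesssim\varepsilon^2$, the first term of $Z_X$ has conditional variance $O(\varepsilon^2/n)$.

By Hoeffding's variance formula, $\V_1T_X\lesssim\sum_{j=1}^3n^{-j}\E_1k_j^2$, where
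\[
k_j=\int\prod_{i=1}^j\kappa(x,V_{n+i})\,\bar u(x)^{3-j}dx,\qquad\bar u=K_t*u .
\]
Put $\gamma(x,y)=\E_1\{\kappa(x,V)\kappa(y,V)\}$. It vanishes unless $x$ and $y$ are within distance $1$ of $J$, and $|\gamma(x,y)|\lesssim1+t^{-1}\one(|x-y|\le2t)$. So $\sup_x\int|\gamma(x,y)|^jdy\lesssim t^{1-j}$. By symmetry of $\gamma$ and Cauchy--Schwarz,
\[
\E_1k_j^2=\iint\gamma(x,y)^j\bar u(x)^{3-j}\bar u(y)^{3-j}dx\,dy\lesssim t^{1-j}\varepsilon^{6-2j}.
\]
Therefore $\V_1T_X\lesssim n^{-1}\{\varepsilon^4+(nt)^{-2}\}$. The same bounds hold for $Y$.

\emph{Step 3: cancellation of the quadratic terms.} The difference $Q_X-Q_Y$ is a U-statistic in the pairs. Labelling two observations of $\cD_2$ by $1$ and $2$, its kernel is
\[
W=K_h\{A(U_1)-A(U_2)\}-K_h\{B(\tilde U_1)-B(\tilde U_2)\}.
\]
Its first projection is $(K_h*p)(V)$ minus the analogous term for $Y$. By \eqref{eq:shift}, $\E_1\{(K_h*p)(V)-1\}^2\lesssim h^{2s}+\varepsilon^2$. Hence
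\[
\V_1(Q_X-Q_Y)\lesssim n^{-1}(h^{2s}+\varepsilon^2)+n^{-2}\E_1W^2 .
\]
Each of the two terms of $W$ has second moment $O(1/h)$.

For a better bound, first replace $A$ by $B$ in the first term. The change is zero unless $|U_1-U_2|\le L^2h$. As $K_h$ is $h^{-2}$-Lipschitz, its square is at most
\[
h^{-4}\,|U_1-U_2|\,\Big|\int_{U_1}^{U_2}(A'-B')^2\Big|\,\one(|U_1-U_2|\le L^2h).
\]
A given point lies between two such close points with probability $O(h^2)$. The expectation is therefore $O(\|A'-B'\|_2^2/h)$.

Next replace $U_1$ by $\tilde U_1$. The variable $B(U_2)$ is independent of $(U_1,\tilde U_1)$ and has density at most $L^2$. Also $\|K_h(\cdot+z)-K_h\|_2^2\le2z^2/h^3$. By \eqref{eq:rank}, this change has second moment $O(\sigma^2/h^3)$. Replacing $U_2$ by $\tilde U_2$ costs the same. With Lemma~\ref{l:pilot},
\begin{equation}\label{eq:cancel}
n^{-2}\E W^2\lesssim\frac1{n^2h}\min\Big\{1,\ a^{2s}+\frac{\sigma^2}{h^2}\Big\}.
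\end{equation}

The right side is $O(h^{4s})$. If $h=h_1$, this follows from $1/(n^2h_1)=h_1^{4s}$. Otherwise, distinguishing whether $\sigma\le h^{1+s}$ shows that $a^{2s}\le n^{-2s}+h^{2s}+\sigma^2/h^2$. After division by $n^2h$, each of these three terms is at most $h^{4s}$, because $h\ge h_0$, $h\ge b^2$ and $h\ge(\sigma/n)^{2/(4s+3)}$, respectively.

\emph{Step 4: conclusion.} Combining \eqref{eq:bias}, Steps 2 and 3, and $h\le b$,
\[
\E(Z_X-Z_Y)^2\lesssim r_n^2+n^{-1}\{b^{2s}+(nt)^{-2}\}.
\]
Put $\theta=(8s^2+4s-1)/(8s+2)$, so that $\theta\le s$ and $z:=\sqrt n\,r_n\ge\sqrt n\,h_0^{2s}=n^{-\theta}$. Then
\[
b^{2s}\le n^{-2\theta/(2s+1)},\qquad(nt)^{-2}\le\frac b{(nh_0)^2}=n^{-2\theta/(2s+1)} .
\]
Both are at most $z^{2/(2s+1)}\le z+z^2$, which gives the stated bound.

When $\sigma=\infty$ we have $h=h_1$, and only the first entry of the minimum in \eqref{eq:cancel} is needed. That bound holds for each coordinate alone, so the argument applies to $Z_X$ and $Z_Y$ separately. \qed

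\subsection*{S4. Proof of Corollary~\ref{c:main}}

The summands of $C_0$ are bounded by $2\log L$. Theorems~\ref{t:low} and~\ref{t:up} therefore give (a). For $s>1/3$, use the larger class with $s=1/3$, for which $r_n=o(n^{-1/2})$.

If $s>1/4$, then $\sqrt n\,r_n\to0$ for any $\sigma_n$. If $s\le1/4$, then $\sqrt n\,h_1^{2s}\ge1$. In that case $\sqrt n\,r_n\to0$ holds exactly when $\theta>0$ and $\sqrt n(\sigma_n/n)^{4s/(4s+3)}\to0$, which is the condition in (b). Theorem~\ref{t:up} gives sufficiency. The last assertion of Theorem~\ref{t:low} gives necessity, including at $s=s^*$.

By Lemma~\ref{l:pilot}, each cross-fitted log density has mean squared error $O(b^{2s})$. Hence $\hat\sigma_C-\sigma_C\to0$ in probability, uniformly over the class. The Berry--Esseen theorem for $C_0$ then gives (c). \qed

\subsection*{S5. Proof of Theorem~\ref{t:free}}

Constants may now depend on the law.

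\emph{Step 1: choice of version.} In a monotone GEM, version (I) is used almost surely, and $F_Y(Y)$ equals $F_X(X)$ or $1-F_X(X)$. For a general law, $\E|F_X(X)-F_Y(Y)|$ is at most the probability that two independent observations are discordant. So a law that is not a monotone GEM gives positive probability to discordance and, by reflection, to concordance. Considering $n$ disjoint pairs of observations shows that version (II) is then used with probability tending to one. It suffices to analyse version (I) in a monotone GEM with $s>s^*$, and version (II), applied unconditionally, when $s>1/4$.

\emph{Step 2: the laws within blocks.} Let $\pi_j^X$ be the probability of the interval between the two $X$ cut values of block $j$, and define $\pi_j^Y$ likewise. Condition on the cut values and the block memberships, jointly in version (I) and for each coordinate separately in version (II). The rescaled observations of a block are then independent and identically distributed. Their density $f_{X,j}$ takes the value $\ell_j^Xf_X(x)/\pi_j^X$ at the image $\tilde x$ of $x$.

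Let $\mathcal E$ be the event that, at every cut rank $k$ of each ranked coordinate, the values of $F$ and $1-F$ are within ten percent of $k/N$ and $1-k/N$. Chebyshev's inequality for uniform order statistics gives $P(\mathcal E^c)=O(N^{-1/4}\log N)$.

On $\mathcal E$, the variable $z=\log\{F/(1-F)\}$ ranges over an interval of bounded length in each block. By Assumption~\ref{a:logit}, $f_{X,j}$ varies by a bounded factor. As it is a density on $[0,1]$, it is bounded above and below. The derivative $dz/d\tilde x=\pi_j^Xf_{X,j}/\{F(1-F)\}$ also varies by a bounded factor and has a bounded integral, so it is bounded. Thus $f_{X,j}$ is $s$-H\"older with a constant free of $j$ and $N$. The same holds for $Y$. For large $N$, on $\mathcal E$, every block therefore satisfies the hypotheses of Theorem~\ref{t:up} with the parameters used.

\emph{Step 3: errors within blocks.} With these parameters, $\sqrt m\,r_m\le m^{-\delta/2}$ in both versions. Here $m=N_j/2$ is at least a constant multiple of $N^{1/4}$. Let $C_{0,j}$ be the oracle of block $j$. There are $O(\log N)$ blocks, so Theorem~\ref{t:up} gives, for some $c>0$,
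\[
\frac1N\sum_jN_j|\hat C_j-C_{0,j}|=O_P\big\{N^{-1/2}(\log N)^{1+M/2}e^{-c\sqrt{\log N}}\big\}=o_P(N^{-1/2}).
\]
In version (II) we have applied the last assertion of that theorem to each coordinate.

\emph{Step 4: combining the blocks.} Assumption~\ref{a:logit} implies $\lambda(z)=O(1+|z|)$. Hence $\sigma_C<\infty$, and the largest absolute log density in the sample is $O_P(\log N)$. Only $O(N^{1/4})$ observations are unused. Therefore
\[
C_0=\frac1N\sum_jN_j\Big\{C_{0,j}+\log\frac{\ell_j^X}{\ell_j^Y}-\log\frac{\pi_j^X}{\pi_j^Y}\Big\}+O_P(N^{-3/4}\log N).
\]
In version (I), $\pi_j^X=\pi_j^Y$.

In version (II), each $\pi_j$ has the beta distribution with parameters $m_j$ and $N+1-m_j$, where $m_j-N_j\in\{1,2\}$. So $\E(N\pi_j-N_j)^2=O(N_j)$. On $\mathcal E$, the ratios $N\pi_j/N_j$ are bounded away from zero and $\sum_j(N\pi_j-N_j)=O(N^{1/4})$. Expanding the logarithm gives, for either coordinate,
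\[
\sum_jN_j\log\frac{N\pi_j}{N_j}=\sum_j(N\pi_j-N_j)+O_P\Big\{\sum_j\frac{(N\pi_j-N_j)^2}{N_j}\Big\}=O_P(N^{1/4}).
\]
Thus $\hat C^\star-C_0=o_P(N^{-1/2})$ in both versions. The central limit theorem for $C_0$ gives asymptotic normality.

\emph{Step 5: the variance.} For a retained observation, the error in its estimated log density is $\log(\hat f_j/f_j)-\log(N\pi_j/N_j)$, where $f_j$ and $\hat f_j$ are the true and fitted block densities. By Lemma~\ref{l:pilot}, on $\mathcal E$ the conditional mean square of the first term is at most a power of $\log N$ times a fixed negative power of $N$. The second term has average square $O_P(\log N/N)$, by the beta moment bound, which holds in both versions. Unused observations contribute $O_P(N^{-3/4}\log^2N)$ to the average squared error. Hence $\hat\sigma_C^\star$ differs by $o_P(1)$ from the sample standard deviation of the oracle summands, which converges to $\sigma_C$. \qed

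\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. \emph{Ann. Statist.} 51, 668--690.

Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47, 288--318.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23, 11--29.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

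Cs\"org\H{o}, M. and R\'ev\'esz, P. (1978). Strong approximations of the quantile process. \emph{Ann. Statist.} 6, 882--894.

Daniu\v{s}is, P., Janzing, D., Mooij, J., Zscheischler, J., Steudel, B., Zhang, K. and Sch\"olkopf, B. (2010). Inferring deterministic causal relations. \emph{Proc. 26th Conf. Uncertainty in Artificial Intelligence}. arXiv:1203.3475.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Gin\'e, E. and Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. \emph{Bernoulli} 14, 47--61.

Hall, P. and Marron, J. S. (1987). Estimation of integrated squared density derivatives. \emph{Statist. Probab. Lett.} 6, 109--115.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48, 3228--3250.

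Janzing, D., Mooij, J., Zhang, K., Lemeire, J., Zscheischler, J., Daniu\v{s}is, P., Steudel, B. and Sch\"olkopf, B. (2012). Information-geometric approach to inferring causal directions. \emph{Artificial Intelligence} 182--183, 1--31.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24, 485--507.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. \emph{IMA J. Numer. Anal.} 44, 1346--1371.

Laurent, B. (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24, 659--681.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. \emph{Math. Comp.} 74, 743--763.

Purkayastha, S. and Song, P. X.-K. (2023). Quantification and inference of asymmetric relations under generative exposure mappings. arXiv:2311.04696.

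Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 3589--3618.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\par}

\end{document}
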